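\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumerate}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\blacksquare$\par\medskip}

\newcommand{\R}{{\mathbb R}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\e}{{\mathbf e}}
\newcommand{\p}{{\mathbf p}}
\newcommand{\w}{{\mathbf w}}
\newcommand{\ab}{{\mathbf a}}
\newcommand{\db}{{\mathbf d}}
\newcommand{\gb}{{\mathbf g}}
\newcommand{\vb}{{\mathbf v}}
\newcommand{\zero}{{\mathbf 0}}
\newcommand{\xib}{{\boldsymbol \xi}}
\newcommand{\trt}{^{\scriptscriptstyle T}}
\newcommand{\Iup}{I^{\epsilon}_{up}}
\newcommand{\Ilow}{I^{\epsilon}_{low}}

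\title{Two Processes Almost Never Jam, Three Can:\\ The Price of the Bound Tolerance in Parallel SMO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PARSMO algorithm trains a Support Vector Machine by computing $q$ SMO steps in parallel and gathering them with an exact linesearch. Its convergence theory treats a variable as being on a bound when it is closer to it than a tolerance $\epsilon>0$. We determine when this tolerance is needed and what it costs. With two processes and almost every Gaussian-kernel training set it is not needed: the method converges linearly with $\epsilon=0$. With three or more processes and $\epsilon=0$, the method converges to a nonoptimal point on an open set of training sets. For $\epsilon>0$ and any $q$, it stops after $O(\log(1/\epsilon))$ iterations on almost every training set, and this order is attained when $q\ge3$. In the worst case the number of iterations is $\Theta(1/\epsilon)$, already with two processes and six samples.
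\end{abstract}
\noindent\textbf{Keywords.} Support Vector Machine, Decomposition Algorithm, Parallel Computing, Jamming, Iteration Complexity

\section{Introduction}
Let $\p_1,\dots,\p_n\in\R^m$ be inputs with labels $y_1,\dots,y_n\in\{-1,1\}$, let $K$ be their kernel matrix and let $C>0$. A Support Vector Machine (SVM) is trained by computing one multiplier $x_i\in[0,C]$ for each sample. In the signed variables $z_i=y_ix_i$ the dual problem reads
\begin{align}\label{eq:problem}
\min_{\z}\; & f(\z):=\tfrac12\z\trt K\z-\y\trt\z\nonumber\\
& \e\trt\z=0\\
& l_i\le z_i\le u_i,\quad i=1,\dots,n,\nonumber
\end{align}
where $\e=(1,\dots,1)\trt$ and $[l_i,u_i]$ is $[0,C]$ if $y_i=1$ and $[-C,0]$ if $y_i=-1$.

Sequential Minimal Optimization (SMO) \cite{platt} solves \eqref{eq:problem} by moving two variables at a time. If they form a Most Violating Pair (MVP) of the optimality conditions, the method converges and its stopping test is eventually met \cite{keerthi,lin02}, and rates are known \cite{list}. The SVM$^{light}$ method \cite{joachims} takes the $q$ most violating pairs and optimizes their variables jointly. It also converges, for instance when $K$ is positive definite \cite{lin01}.

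Manno, Palagi and Sagratella \cite{mps} (see also \cite{mps18}, and \cite{liuzzi} for an earlier Jacobi-type method) proposed to give each pair to a separate process, to add up the $q$ steps, and to scale the sum by a ``gathering'' linesearch. With the SVM$^{light}$ pairs this is their algorithm PARSMO-1, called PARSMO below. The conclusion of their general analysis is that the step along the MVP tends to zero. They observe that optimality does not follow from this, and they obtain finite termination by ignoring moves toward a bound that is less than $\epsilon$ away. The tolerance is presented as a model of finite arithmetic, and the suggested value is the machine precision.

Tolerances of this kind go back to Zoutendijk \cite{zoutendijk}. Without them a feasible direction method may \emph{jam}, that is, converge to a nonoptimal point, as Wolfe showed \cite{wolfe}. Sequential SMO does not jam, although steps cut short by a bound complicate its analysis and that of related methods \cite{lacoste,ramesh}. For hard-margin SVMs, Gupta \cite{gupta} recently proved linear convergence of a method that also adds up sorted pair steps. That method compares the sum with the single best step and falls back on other directions when the leading pair is cut short. To our knowledge, it was not known whether PARSMO itself needs any safeguard.

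In this work we ask whether PARSMO converges with $\epsilon=0$, and how its number of iterations grows as $\epsilon\to0$ when the accuracy of the stopping test is fixed. For strictly convex problems the answer depends on the number of processes as follows.
\begin{center}
\begin{tabular}{l|c|c|c}
 & $q=1$ & $q=2$ & $q\ge3$\\ \hline
data that jam with $\epsilon=0$ & none & a nonempty null set & contain an open set\\
iterations, almost all data & $O(1)$ & $O(1)$ & $O(\log(1/\epsilon))$, sharp\\
iterations, worst case & $O(1)$ & $\Theta(1/\epsilon)$ & $\Theta(1/\epsilon)$\\ \hline
\end{tabular}
\end{center}
The first column is essentially classical and the other two are our contribution. ``Almost all'' may refer to the kernel matrix or, for the Gaussian kernel, to the inputs in any dimension $m$. Both jamming examples start from $\z=\zero$ and use the selection rule of \cite{mps}, with no freedom in the choice of the pairs after the first iteration.

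Two different mechanisms are at work. In the first, the second process keeps taking a variable slightly off a bound, and the MVP is spent on putting it back. This needs a coincidence among gradient components, which a counting argument excludes for almost all data and every $q$. In the second, two further processes together overshoot. The gathering stepsize then stays below one, and the MVP never reaches the bound that blocks it. This needs three processes, and it survives perturbations of the data.

Section \ref{sec:prelim} defines nondegenerate data and shows that almost all data are nondegenerate. Section \ref{sec:alg} states the algorithm and the bounds that hold for all data. Section \ref{sec:analysis} proves the bounds for nondegenerate data, Sections \ref{sec:two} and \ref{sec:three} construct the examples, and Section \ref{sec:practice} discusses the choice of $\epsilon$.

\paragraph{Notation}
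Bold letters denote vectors, $\e_i$ is the $i$-th unit vector, and $B(\z,s)$ is the open Euclidean ball. We write $\cal F$ for the feasible set of \eqref{eq:problem}. Throughout, both labels occur and there is $\sigma>0$ with
\begin{equation}\label{eq:sigma}
\db\trt K\db\ge\sigma\|\db\|^2\quad\text{whenever }\e\trt\db=0.
\end{equation}
This holds for the Gaussian kernel with distinct inputs and for the linear kernel with affinely independent inputs. The solution $\z^*$ is then unique, and $f^*=f(\z^*)$. The \emph{scores} are the components of $\vb(\z):=-\nabla f(\z)=\y-K\z$. We set
\begin{gather*}
D_{ij}:=K_{ii}+K_{jj}-2K_{ij},\qquad L:=\max_{i,j}D_{ij},\\
\Omega:=\max_{\cal F}f-f^*,\qquad G:=\max_{\z\in{\cal F}}\max_{i,j}\,(v_i(\z)-v_j(\z)).
\end{gather*}
By the Cauchy--Schwarz inequality, $|(\e_i-\e_j)\trt K(\e_{i'}-\e_{j'})|\le L$ for all indices. Arithmetic is exact.

\section{Optimality Conditions and Nondegenerate Data}\label{sec:prelim}
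For $\z\in\cal F$ we call $u_i-z_i$ and $z_i-l_i$ the \emph{upper} and \emph{lower room} of index $i$. For $\epsilon\ge0$, let $\Iup(\z)$ be the set of indices whose upper room is positive and at least $\epsilon$. Define $\Ilow(\z)$ in the same way with the lower room. Put
$$m^\epsilon(\z):=\max_{i\in\Iup(\z)}v_i(\z),\qquad M^\epsilon(\z):=\min_{j\in\Ilow(\z)}v_j(\z),$$
with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. The KKT conditions say that $\z=\z^*$ if and only if $m^0(\z)\le M^0(\z)$. We use the following approximate form.

\begin{proposition}\label{pr:accuracy}
If $\z\in\cal F$ and $m^\epsilon(\z)-M^\epsilon(\z)\le\eta$ with $\eta\ge0$, then
$$f(\z)-f^*\le n\max\{C\eta,\,G\epsilon\}.$$
\end{proposition}
\begin{proof}
Let $\lambda=m^\epsilon(\z)$, or $\lambda=\min_iv_i$ if $\Iup(\z)$ is empty. Then $v_i\le\lambda$ on $\Iup(\z)$ and $v_i\ge\lambda-\eta$ on $\Ilow(\z)$. Convexity gives $f(\z)-f^*\le\sum_i(v_i-\lambda)(z_i^*-z_i)$. A positive term with $v_i>\lambda$ has $i\notin\Iup(\z)$, so it is at most $G\epsilon$. A positive term with $v_i<\lambda$ is at most $C\eta$ if $i\in\Ilow(\z)$ and at most $G\epsilon$ otherwise.
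\end{proof}

Let $F(\z):=\{i:l_i<z_i<u_i\}$ be the set of \emph{free} indices. The \emph{levels} of $\z$ are the classes into which $\{1,\dots,n\}$ is partitioned by the relation $v_i(\z)=v_j(\z)$.

\begin{definition}[Nondegenerate data]\label{def:nondeg}
The data $(K,\y,C)$ are \emph{nondegenerate} if, for every $\z\in{\cal F}\setminus\{\zero\}$, each level of $\z$ has at most $\max\{|F(\z)|,1\}$ elements.
\end{definition}
The origin is excluded because $\vb(\zero)=\y$. Note that replacing $K$ by $K+\ab\e\trt+\e\ab\trt$ shifts all scores at a feasible point by the same amount and changes neither $f$ on $\cal F$ nor any $D_{ij}$.

\begin{proposition}\label{pr:generic}
Fix $\y$ and $C$.
\begin{enumerate}[\rm (i)]
\item The data are nondegenerate for Lebesgue almost every symmetric matrix $K$.
\item For any $m\ge1$ and $\gamma>0$, the data with $K_{ij}=\exp(-\gamma\|\p_i-\p_j\|^2)$ are nondegenerate for almost every $(\p_1,\dots,\p_n)\in(\R^m)^n$.
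\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $N=n(n+1)/2$. Fix a relatively open face of $\cal F$ with free set $F$, and put $\varphi=\max\{|F|,1\}$. The face has dimension $\varphi-1$. Fix also a set $J$ of $\varphi+1$ indices. For $\z\ne\zero$ the map $K\mapsto K\z$ sends the symmetric matrices onto $\R^n$. Hence the requirement that $\vb(\z)$ be constant on $J$ consists of $\varphi$ independent affine equations in $K$. The pairs $(K,\z)$ that satisfy it, with $\z\neq\zero$ in the face, form a semialgebraic set of dimension at most $(\varphi-1)+(N-\varphi)=N-1$. Projecting, and taking the union over the finitely many faces and sets $J$, we see that the degenerate matrices form a semialgebraic set $\cal D$ of dimension less than $N$.

(ii) Every symmetric matrix is, in a unique way, the sum of a matrix with unit diagonal and a matrix $\ab\e\trt+\e\ab\trt$. Adding the latter preserves $\cal D$. So the members of $\cal D$ with unit diagonal form a semialgebraic set of dimension less than $N-n$, on which some nonzero polynomial $\sum_\nu c_\nu\prod_{i<j}K_{ij}^{\nu_{ij}}$ vanishes. For the Gaussian kernel this polynomial becomes the analytic function
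$$\sum_\nu c_\nu\exp(-\gamma E_\nu),\qquad E_\nu=\sum_{i<j}\nu_{ij}\|\p_i-\p_j\|^2 .$$
The quadratic forms $E_\nu$ are distinct, since the coefficient of $\p_i\trt\p_j$ is $-2\nu_{ij}$. Choose inputs at which their values are distinct and multiply these inputs by $\sqrt\tau$. The result is a sum of exponentials in $\tau$ with distinct exponents, which is not identically zero. An analytic function that is not identically zero vanishes only on a null set.
\end{proof}

\section{The Parallel SMO Scheme}\label{sec:alg}
The scheme below is Algorithm 2 of \cite{mps} with the PARSMO-1 rule.\footnote{We make two conventions explicit. A pair that does not violate the optimality conditions takes no step. The bound $\bar\alpha^k$ is the largest feasible stepsize, as intended in \cite{mps}; the formula displayed there omits the division by $|d_i^k|$.} We write $\vb^k=\vb(\z^k)$.

\begin{center}
\framebox{\begin{minipage}{0.9\textwidth}
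\begin{algorithm}\label{alg}{\rm {\bf PARSMO}
\begin{description}
\item[Initialization] Choose $\z^0\in\cal F$, $q\ge1$, $\epsilon\ge0$, $\eta\ge0$ and set $k=0$.
\item[Do while] $m^\epsilon(\z^k)-M^\epsilon(\z^k)$ is positive and at least $\eta$
\begin{description}
\item[S.1 (Pairs)] List $\Iup(\z^k)$ as $i_1,i_2,\dots$ by decreasing score and $\Ilow(\z^k)$ as $j_1,j_2,\dots$ by increasing score. Keep the pairs $(i_h,j_h)$ with $h\le q$ and $\Delta_h:=v^k_{i_h}-v^k_{j_h}>0$.
\item[S.2 (Parallel computation)] For each pair compute
$$t_h=\min\{\Delta_h/D_{i_hj_h},\ u_{i_h}-z^k_{i_h},\ z^k_{j_h}-l_{j_h}\}.$$
\item[S.3 (Direction)] Set $\db^k=\sum_ht_h(\e_{i_h}-\e_{j_h})$.
\item[S.4 (Stepsize)] Set $\bar\alpha^k=\max\{\alpha:\z^k+\alpha\db^k\in{\cal F}\}$ and
$$\alpha^k=\min\left\{\frac{(\vb^k)\trt\db^k}{(\db^k)\trt K\db^k},\ \bar\alpha^k\right\}.$$
\item[S.5 (Update)] Set $\z^{k+1}=\z^k+\alpha^k\db^k$ and $k=k+1$.
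\end{description}
\item[End While]
\end{description}}\end{algorithm}
\end{minipage}}
\end{center}

The pairs are disjoint, because every retained $i_h$ has a larger score than every retained $j_{h'}$. The first pair is the MVP. A pair is \emph{clipped} if $t_h$ equals one of the two rooms at {\bf S.2}, and the corresponding index is then \emph{binding}. We denote by $N_q(\epsilon,\eta)$ the supremum of the number of iterations over all starting points and all ways of breaking ties. The \emph{standard run} starts from $\z^0=\zero$ and breaks ties in favor of the smaller index.

The next estimate is the usual one for sums of steps; compare the block gain lemma of \cite{gupta}.
\begin{lemma}\label{le:step}
At every iteration $\alpha^k\ge1/q$, and $\bar\alpha^k=1$ if some pair is clipped. Moreover
\begin{equation}\label{eq:decrease}
f(\z^k)-f(\z^{k+1})\ge\frac{\alpha^k}2\sum_ht_h\Delta_h\ge\frac\sigma2\|\z^{k+1}-\z^k\|^2.
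\end{equation}
\end{lemma}
\begin{proof}
We drop the superscript $k$. Since the pairs are disjoint, $\bar\alpha\ge1$, with equality if a pair is clipped. Also
$$\db\trt K\db\le q\sum_ht_h^2D_{i_hj_h}\le q\sum_ht_h\Delta_h=q\,\vb\trt\db,$$
so $\alpha\ge1/q$. The decrease of $f$ is $\alpha\vb\trt\db-\frac12\alpha^2\db\trt K\db$, and $\alpha\,\db\trt K\db\le\vb\trt\db$. Together with \eqref{eq:sigma} this gives \eqref{eq:decrease}.
\end{proof}

We record two bounds that hold for all data. The first quantifies the finite termination proved in \cite{mps}. The second is of a known kind \cite{list}, and we prove it to show that it is uniform in $\epsilon$.
\begin{theorem}\label{th:all}
Let $\eta>0$.
\begin{enumerate}[\rm (i)]
\item For all $q\ge1$ and $\epsilon>0$, $\ N_q(\epsilon,\eta)\le 2q\Omega/(\eta\min\{\epsilon,\eta/L\})$.
\item For all $\epsilon\ge0$, $\ N_1(\epsilon,\eta)\le(n+1)(1+2L\Omega/\eta^2)$.
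\end{enumerate}
\end{theorem}
\begin{proof}
(i) Every iteration has $\Delta_1\ge\eta$ and $t_1\ge\min\{\epsilon,\eta/L\}$. Apply Lemma \ref{le:step}.

(ii) Here $\alpha^k=1$. By \eqref{eq:decrease} it suffices to show that the steps $t_1$ of any $n+1$ consecutive iterations add up to at least $\eta/L$. This is clear if one of them is not clipped. Otherwise some index $w$ is binding twice, so it is increased in one of these iterations and decreased in another. Suppose the increase comes first; the other case is symmetric. Then $m^\epsilon(\z^k)-v_w^k$ grows from $0$ to at least $\eta$. In one iteration it grows by at most $Lt_1$: score differences change by at most $Lt_1$, and the only index that can enter $\Iup$ is $j_1$, whose score is below $m^\epsilon(\z^k)$.
\end{proof}

\section{Convergence Analysis for Nondegenerate Data}\label{sec:analysis}
The analysis has two parts. We first show that a run cannot stay long in a small ball. We then show that moving a given distance costs a fixed decrease of $f$, however many iterations it takes.

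\begin{lemma}\label{le:local}
Let the data be nondegenerate, $q\ge2$ and $\bar\z\in\cal F$. There are $s>0$ and $\zeta\in(0,C]$ with the following property. If $0\le\epsilon\le\zeta$ and $0<\eta\le1/2$, the number of consecutive iterations that start and end in $B(\bar\z,s)$ is at most
$$W+1+\frac{qnL}\sigma\ln\frac{nLG^2}{\sigma\eta^2},\qquad
W=\begin{cases}n&\text{if }q=2,\\ n\,(1+q\ln(C/\epsilon))&\text{if }q\ge3\text{ and }\epsilon>0.\end{cases}$$
\end{lemma}
\begin{proof}
Let $\bar\vb=\vb(\bar\z)$, $F=F(\bar\z)$, ${\cal U}=\{i:\bar z_i=u_i\}$ and ${\cal L}=\{i:\bar z_i=l_i\}$. Choose $\zeta$, and then $s$, so small that $6qs\max\{1,L\}\le\zeta$ and that for all $\z\in B(\bar\z,s)\cap\cal F$:
\begin{enumerate}[(a)]
\item $\bar v_i>\bar v_j$ implies $v_i(\z)-v_j(\z)\ge\zeta$;
\item indices outside $\cal U$ have upper room at least $\zeta$, and indices outside $\cal L$ have lower room at least $\zeta$.
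\end{enumerate}
By (a), the lists at {\bf S.1} are also ordered according to $\bar\vb$. By (b), both lists contain $F$.

Consider consecutive iterations that start and end in the ball. In each of them $\alpha^kt_h<2s$, so Lemma \ref{le:step} gives
\begin{equation}\label{eq:small}
t_h<\frac{\zeta}{3\max\{1,L\}}\quad\text{for every pair}.
\end{equation}
Call a pair $(i,j)$ \emph{strict} if $\bar v_i>\bar v_j$. From (a), (b) and \eqref{eq:small} we get:
\begin{equation}\label{eq:strict}
\text{in a strict pair $(i,j)$, either $i\in\cal U$ is binding or $j\in\cal L$ is binding.}
\end{equation}
If $\bar\z=\zero$, then $\cal L$ and $\cal U$ are the positive and the negative samples. The MVP is then strict with $i_1\in\cal L$ and $j_1\in\cal U$, against \eqref{eq:strict}, so there is no such iteration. From now on $\bar\z\ne\zero$.

At iteration $k$ put $\mu_k=\bar v_{i_1}$ and $\nu_k=\bar v_{j_1}$, so that $\mu_k\ge\nu_k$. An index with $\bar v_i>\mu_k$ is not in $\Iup(\z^k)$ and belongs to no pair, so it is not in $\Iup(\z^{k+1})$. Hence $\mu_k$ is nonincreasing. Likewise $\nu_k$ is nondecreasing.

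\smallskip\noindent\emph{Claim. At iteration $k$ no $w\in\cal U$ with $\bar v_w\ge\mu_k$ is decreased, and no $w\in\cal L$ with $\bar v_w\le\nu_k$ is increased.}

By symmetry we prove the first statement only. Suppose that $w=j_h$. Then $\mu_k\ge\bar v_{i_h}\ge\bar v_w\ge\mu_k$, so $i_1,\dots,i_h$ and $w$ lie in one level $J$ of $\bar\z$, and $|J|\ge2$. Take $j\in F\setminus J$. Since $j\in\Iup(\z^k)$, we have $\bar v_j<\mu_k=\bar v_w$. Thus $j$ precedes $w$ in the second list, that is, $j=j_{h'}$ with $h'<h$. The pair $(i_{h'},j)$ is strict and $j\notin\cal L$, so $i_{h'}\in J\cap\cal U$ by \eqref{eq:strict}. Therefore $J$ contains the set $F\cap J$, a different partner in $\cal U$ for each index of $F\setminus J$, and the further index $w$. This gives $|J|\ge|F|+1$, which contradicts nondegeneracy and proves the claim.

\smallskip\noindent\emph{Iterations with $\mu_k>\nu_k$.}
These come first. Their MVP is strict, and we charge each of them to a binding index $w$ of the MVP given by \eqref{eq:strict}. Say $w=i_1\in\cal U$; the case $w=j_1\in\cal L$ is symmetric. By the claim and the monotonicity of $\mu_k$, the upper room of $w$ never increases after its first charge. Each charge multiplies this room by $1-\alpha^k\le1-1/q$, and at the start of a charged iteration the room is positive and lies in $[\epsilon,C]$. So for $\epsilon>0$ each index is charged at most $1+q\ln(C/\epsilon)$ times.

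If $q=2$, then, with $t_2=0$ when there is no second pair,
$$(\vb^k)\trt\db^k-(\db^k)\trt K\db^k\ge t_1(\zeta-Lt_1-2Lt_2)\ge0 .$$
Here we used $\Delta_1\ge\zeta$, $t_2\Delta_2\ge t_2^2D_{i_2j_2}$ and \eqref{eq:small}. Thus $\alpha^k=\bar\alpha^k=1$, the room becomes zero, and each index is charged at most once. In both cases there are at most $W$ iterations of this type.

\smallskip\noindent\emph{Iterations with $\mu_k=\nu_k$.}
Now $F$ and all the pairs lie in one level of $\bar\z$, which has at least two elements. By nondegeneracy this level is exactly $F$. So only the variables in $F$ move, no pair is clipped by (b) and \eqref{eq:small}, and $\Delta_1=\max_Fv^k_i-\min_Fv^k_i$. Let $E_k$ be the excess of $f(\z^k)$ over the minimum of $f$ on the affine set
$$\{\z:\ \e\trt\z=0,\ z_i=z^k_i\text{ for }i\notin F\}.$$
This set is the same in all these iterations. Minimizing along the MVP, and using \eqref{eq:sigma}, we find
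$$\frac{\Delta_1^2}{2L}\le E_k\le\frac{n\Delta_1^2}{2\sigma}.$$
Lemma \ref{le:step} gives $E_k-E_{k+1}\ge\Delta_1^2/(2qL)\ge\sigma E_k/(qnL)$. Since $\eta\le\Delta_1\le G$, the number of these iterations is at most $1+(qnL/\sigma)\ln(nLG^2/(\sigma\eta^2))$.
\end{proof}

Inequality \eqref{eq:decrease} alone would allow a run to move a fixed distance in $W$ iterations while $f$ decreases by only $O(1/W)$. The next lemma excludes this. It does not need nondegeneracy. Statements of the same kind are known for products of projections \cite{kirchheim}.

\begin{lemma}\label{le:travel}
For every $r>0$ there is $\kappa>0$ such that, in any run with any $q,\epsilon,\eta$,
$$k<k'\ \text{ and }\ \|\z^{k'}-\z^k\|\ge r\quad\Longrightarrow\quad f(\z^k)-f(\z^{k'})\ge\kappa .$$
In particular every infinite run converges.
\end{lemma}
\begin{proof}
Suppose not. Then there are finite stretches $Z_1,Z_2,\dots$ of runs, each of diameter at least $r$, whose total decreases $\kappa_\ell$ tend to zero. By \eqref{eq:decrease} their steplengths tend to zero uniformly. Passing to a subsequence, the sets $Z_\ell$ converge in the Hausdorff metric to a compact set $\Gamma\subseteq\cal F$. Take $\bar\z\in\Gamma$ with the largest number of levels. Choose $s<r/3$ and $\zeta>0$ such that, on $B(\bar\z,2s)$, indices in different levels of $\bar\z$ have scores at least $\zeta$ apart.

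Choose $\z_\ell\in Z_\ell$ with $\z_\ell\to\bar\z$. The set $Z_\ell$ is not contained in $B(\bar\z,s)$, so we can follow it from $\z_\ell$, forward or backward, up to the first iterate $\z'_\ell$ outside this ball. Along a subsequence $\z_\ell'\to\z'\in\Gamma$ with $\|\z'-\bar\z\|=s$. For large $\ell$ the iterates between $\z_\ell$ and $\z_\ell'$ lie in $B(\bar\z,2s)$. There, a pair that joins two different levels of $\bar\z$ has $\Delta_h\ge\zeta$. By \eqref{eq:decrease}, the amounts $\alpha^kt_h$ moved by all such pairs add up to at most $2\kappa_\ell/\zeta$. Hence the components of $\z'-\bar\z$ add up to zero on each level of $\bar\z$.

The levels of $\z'$ refine those of $\bar\z$, and by the choice of $\bar\z$ the two partitions are equal. So $K(\z'-\bar\z)=\vb(\bar\z)-\vb(\z')$ is constant on each level. It follows that $(\z'-\bar\z)\trt K(\z'-\bar\z)=0$, against \eqref{eq:sigma}.

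Finally, in an infinite run $f(\z^k)$ converges, so $\{\z^k\}$ is a Cauchy sequence.
\end{proof}

\begin{theorem}\label{th:generic}
Let the data be nondegenerate and $q\ge2$. There are $c>0$ and $\epsilon_0\in(0,1/2]$, depending only on the data and on $q$, such that for all $\eta\in(0,1/2]$:
\begin{enumerate}[\rm (i)]
\item if $q=2$ and $0\le\epsilon\le\epsilon_0$, then $N_2(\epsilon,\eta)\le c\ln(1/\eta)$;
\item if $q\ge3$ and $0<\epsilon\le\epsilon_0$, then $N_q(\epsilon,\eta)\le c\,(\ln(1/\epsilon)+\ln(1/\eta))$.
\end{enumerate}
In particular, with $q=2$ and $\epsilon=\eta=0$, every run stops at $\z^*$ or converges to it R-linearly.
\end{theorem}
\begin{proof}
Cover $\cal F$ by finitely many balls $B(\bar\z,s/2)$, where $s=s(\bar\z)$ comes from Lemma \ref{le:local}. Let $r$ be the smallest of their radii, and let $\epsilon_0\le1/2$ be at most all the corresponding values of $\zeta$. Cut a run into segments, ending each segment at the first iterate whose distance from the start of that segment is at least $r$. By Lemma \ref{le:travel} there are at most $1+\Omega/\kappa$ segments. All iterations of a segment, except possibly the last, start and end in one of the balls $B(\bar\z,s)$. Lemma \ref{le:local} now gives (i) and (ii).

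For the last statement, apply (i) with $\eta=e^{-k/c}$. Proposition \ref{pr:accuracy} and the monotonicity of $f(\z^k)$ give $\frac\sigma2\|\z^k-\z^*\|^2\le f(\z^k)-f^*\le nCe^{-k/c}$ for $k\ge c\ln2$.
\end{proof}

\section{Construction of Slow Problems for Two Processes}\label{sec:two}
We now show that nondegeneracy cannot be dropped and that the order $1/\epsilon$ in Theorem \ref{th:all} is sharp. For $\delta\in[0,1/2]$ put
$$\rho=1-\delta,\qquad r=\delta/20,\qquad C=2+r,\qquad\gb=(-\delta r,\ \rho r,\ 1,\ 0).$$
Let ${\cal P}_\delta$ be the problem with linear kernel, labels $\y=(1,1,-1,-1,-1)$ and inputs
\begin{gather*}
\p_1=(1,0,0,0),\qquad\p_2=(\rho\delta,\rho\delta,4,2),\qquad\p_3=\zero,\\
\p_4=\p_2-\gb/C,\qquad\p_5=(0,1,0,0).
\end{gather*}
The inputs are affinely independent for every $\delta\in[0,1/2]$. By compactness $1/\sigma$, $L$ and $\Omega$ are bounded on this family. By Theorem \ref{th:all}(ii), sequential SMO therefore stops on it after a number of iterations bounded independently of $\delta$ and $\epsilon$.

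\begin{theorem}\label{th:two}
Let $q\ge2$ and $0\le\eta\le1$.
\begin{enumerate}[\rm (i)]
\item If $\epsilon=0$ and $\delta>0$, the standard run on ${\cal P}_\delta$ never stops and converges to a nonoptimal point.
\item If $0<\epsilon\le1/80$, the standard run on ${\cal P}_{40\epsilon}$ takes more than $1/(80\epsilon)$ iterations.
\item There is a fixed problem with six samples on which $N_q(\epsilon,\eta)\ge1/(20\epsilon)$ for all $0<\epsilon\le1/40$.
\end{enumerate}
In each case $f(\z^k)-f^*\ge1/42$ throughout the iterations counted.
\end{theorem}
\begin{proof}
Write $\w=\sum_iz_i\p_i$, so that $v_i=y_i-\p_i\trt\w$. In particular
\begin{equation}\label{eq:scores}
v_3=-1,\qquad v_1-v_3=2-w_1,\qquad v_5-v_3=-w_2 .
\end{equation}

(i) At $k=0$ the pairs are $(1,3)$ and $(2,4)$. Since $D_{13}=1$ and $D_{24}\le2/C^2$, the steps are $2$ and $C$, and the second pair is clipped. We have $\y\trt\db^0\ge8$ and $(\db^0)\trt K\db^0=\|2\p_1+\gb\|^2<6$. So $\alpha^0=1$ and
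$$\z^1=(2,C,-2,-C,0),\qquad\w^1=(2-\delta r,\ \rho r,\ 1,\ 0).$$
Let $r_k=r\rho^{k-1}$ and $T_k=r_1+\dots+r_{k-1}$, so that $r_k\le1/40$ and $T_k\le1/20$. Let $(i,j)=(1,5)$ for odd $k$ and $(i,j)=(5,1)$ for even $k$. We claim that at every iteration $k\ge1$
\begin{equation}\label{eq:state}
\begin{gathered}
z_i=u_i-r_k,\quad z_j=u_j,\quad z_2=C-T_k,\quad z_3=-C+T_k+r_k,\quad z_4=-C,\\
v_i-v_3=\delta r_k,\qquad v_j-v_3=-\rho r_k.
\end{gathered}
\end{equation}
This holds for $k=1$. Assume it for some $k$. Then $w_3=1-4T_k$ and $w_4=-2T_k$, while $|w_1-2|\le r_k$ and $|w_2|\le r_k$ by \eqref{eq:scores}. Therefore
$$v_2=-3+20T_k-\rho\delta(w_1+w_2)\le-2,\qquad v_4=v_2-2+\gb\trt\w/C<v_2,$$
and $v_i>v_3>v_j>v_2>v_4$. Index $j$ has no upper room and index $4$ has no lower room. So the pairs are $(i,2)$ and $(3,j)$, and there is no third pair.

For the first pair $\Delta_1\ge1$ and $D_{i2}\le21$, so it is clipped with $t_1=r_k$. For the second $D_{3j}=1$, so $t_2=\rho r_k$. Moreover
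$$(\db^k)\trt K\db^k=r_k^2\|\p_i-\p_2-\rho\p_j\|^2\le22r_k^2\le r_k\le(\vb^k)\trt\db^k,$$
so $\alpha^k=1$. Thus $\w$ changes by $r_k(\p_i-\p_2-\rho\p_j)$, and the new score differences are
\begin{align*}
v_i-v_3&=\delta r_k-(1-\rho\delta)r_k=-\rho r_{k+1},\\
v_j-v_3&=-\rho r_k+(\rho\delta+\rho)r_k=\delta r_{k+1}.
\end{align*}
Index $i$ is now on its upper bound and index $j$ has upper room $r_{k+1}$. This is \eqref{eq:state} for $k+1$.

At each of these iterates $v_3-v_2\ge1$ and $D_{23}\le21$. The feasible displacement $(\e_3-\e_2)/21$ would thus decrease $f$ by at least $1/42$. So $f(\z^k)-f^*\ge1/42$, and the limit of the run is not optimal.

(ii) Apart from $r_k$, the rooms used above exceed $1$. So the run is unchanged by the tolerance as long as $r_k\ge\epsilon$. With $\delta=40\epsilon$ we have $r_k\ge2\epsilon(1-40\epsilon(k-1))$, which is at least $\epsilon$ when $k-1\le1/(80\epsilon)$.

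(iii) Embed the inputs of ${\cal P}_0$ in $\R^5$, and add $\p_6=(-2,-2,0,0,1)$ with $y_6=-1$. The inputs remain affinely independent. Number the iterations from $1$ and start at
$$\z^1=(2-\epsilon,\ 2,\ -2+\tfrac32\epsilon,\ -2,\ 0,\ -\tfrac12\epsilon),\qquad\w^1=(2,\ \epsilon,\ 1,\ 0,\ -\tfrac12\epsilon).$$
Then \eqref{eq:state} holds with $\delta=0$, $\rho=1$, $r_k=\epsilon$ and $T_k=(k-1)\epsilon$, except that $z_3$ is larger by $\epsilon/2$. Index $6$ is not in $\Iup$ and has the largest score, namely $v_6=-1+2(w_1+w_2)+\epsilon/2>3$. So it belongs to no pair. Break the tie $v_i=v_3$ in favor of $i$. The induction in (i) then applies as long as $T_k\le1/20$.
\end{proof}

\section{Stable Jamming with Three Processes}\label{sec:three}
By Theorem \ref{th:generic}, jamming with two processes is destroyed by almost every perturbation of $K$. With three processes it can be stable. In the example below, four free variables keep two processes busy. Their error shrinks by a factor close to $3/5$ per iteration, and they hold the gathering stepsize close to $4/5$. The room that blocks the MVP therefore shrinks by a factor close to $1/5$ and never vanishes. Since $1/5<(3/5)^2$, the contribution of the MVP to the linesearch remains negligible.

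Let $\y=(1,1,1,-1,-1,-1)$, $C=1$ and
$$\hat H=\begin{pmatrix}
0&0&0&0&0&0\\
0&27&4&-5&38&0\\
0&4&17&4&3&0\\
0&-5&4&27&-32&0\\
0&38&3&-32&103&36\\
0&0&0&0&36&*
\end{pmatrix},$$
where the last entry will not matter. For $\delta>0$ let ${\cal O}_\delta$ be the set of matrices $K=H+\e\e\trt$, with $H$ symmetric, such that
$$|H_{ij}-\hat H_{ij}|<\delta\ \text{ for }(i,j)\ne(6,6),\qquad H_{66}>1/\delta .$$
This is a nonempty open set of symmetric matrices.

\begin{theorem}\label{th:three}
If $\delta$ is small enough, every $K\in{\cal O}_\delta$ is positive definite and the following holds for all $q\ge3$ and $0\le\eta\le2$.
\begin{enumerate}[\rm (i)]
\item If $\epsilon=0$, the standard run never stops. It converges to a point at which two free variables have scores more than $1$ apart.
\item There is $r_1>0$, depending on $K$, such that for $0<\epsilon\le r_1$ the standard run takes at least $\log_6(r_1/\epsilon)$ iterations.
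\end{enumerate}
\end{theorem}
\begin{proof}
The constants in $O(\cdot)$ are absolute; in particular they do not depend on $k$ or $H_{66}$. On the vectors $\e_2,\e_3,\e_4,\e_2-\e_4-\e_5$ the form $\hat H$ has the matrix
$$\begin{pmatrix}27&4&-5&-6\\4&17&4&-3\\-5&4&27&0\\-6&-3&0&27\end{pmatrix},$$
which is strictly diagonally dominant. So the leading $5\times5$ block of $\hat H+\e\e\trt$ is positive definite, and a Schur complement shows that $K$ is positive definite for small $\delta$. Since $K\z=H\z$ when $\e\trt\z=0$, we may compute with $H$. Until the last step, $\epsilon=0$.

\smallskip\noindent\emph{Step 1: the first iteration.}
The pairs are $(1,4)$, $(2,5)$ and $(3,6)$. Their steps are $2/27+O(\delta)$, $1/27+O(\delta)$ and $2/(H_{66}+O(1))$. This gives $\y\trt\db^0=2/9+O(\delta)$ and $(\db^0)\trt H\db^0=2/27+O(\delta)$, while $\bar\alpha^0>13$. Hence $\alpha^0=3+O(\delta)$. Writing $r_k:=-z^k_6$ for the upper room of index $6$, we obtain
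\begin{equation}\label{eq:first}
\z^1=\hat\z^1+O(\delta),\qquad\hat\z^1:=\tfrac19(2,1,0,-2,-1,0),\qquad0<H_{66}r_1\le7 .
\end{equation}
Note that $\y-\hat H\hat\z^1=(1,\frac{10}9,\frac{16}9,2,-\frac89,3)$.

\smallskip\noindent\emph{Step 2: the motion of the first four variables.}
Let $(a,b)=(4,2)$ for odd $k$ and $(a,b)=(2,4)$ for even $k$. The leading $4\times4$ block of $\hat H$ is invariant under the exchange of $2$ and $4$. Define $P_k$ and $\xib_k=(\theta_k,\omega_k)$ by
$$(v^k_a-v^k_1,\ v^k_3-v^k_b,\ v^k_b-v^k_1)=P_k\,(1,\theta_k,\omega_k).$$
Consider first an idealized iteration, with matrix $\hat H$ and with only the two unclipped pairs $(a,1)$ and $(3,b)$. Omitting the subscript $k$, its direction is
$$\hat\db=P\left[\frac{\e_a-\e_1}{27}+\theta\,\frac{\e_3-\e_b}{36}\right].$$
The components $1,a,3,b$ of $\hat H\hat\db$ are
$$0,\qquad P\left(1+\tfrac\theta4\right),\qquad P\left(\tfrac4{27}+\tfrac{13\theta}{36}\right),\qquad-P\left(\tfrac5{27}+\tfrac{23\theta}{36}\right).$$
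Thus
\begin{equation}\label{eq:ideal}
\vb\trt\hat\db=\frac{P^2(4+3\theta^2)}{108},\qquad\hat\db\trt\hat H\hat\db=\frac{P^2(4+2\theta+3\theta^2)}{108}.
\end{equation}
After the exact linesearch and the exchange of $a$ and $b$, the stepsize $A$, the factor $R$ by which $P$ is multiplied, and the new value $\Phi$ of $\xib$ are
\begin{gather*}
A=\frac{4+3\theta^2}{4+2\theta+3\theta^2},\qquad R=\omega+A\left(\tfrac5{27}+\tfrac{23\theta}{36}\right),\\
\Phi(\theta,\omega)=\left(1+\frac{\theta-1+A\left(\frac23-\frac{3\theta}4\right)}R,\ \ \frac{1-A\left(1+\frac\theta4\right)}R\right).
\end{gather*}
At $\xib^*=(\frac23,\frac19)$ we have $A=\frac45$, $R=\frac35$ and $\Phi(\xib^*)=\xib^*$. There $\partial A/\partial\theta=-\frac3{25}$ and $\partial R/\partial\theta=\frac{197}{450}$, so
$$\Phi'(\xib^*)=\begin{pmatrix}71/81&5/9\\-44/243&-5/27\end{pmatrix}.$$
The characteristic polynomial $\lambda^2-\frac{56}{81}\lambda-\frac5{81}$ is negative at $0$ and positive at $\pm1$, so both eigenvalues lie in $(-1,1)$. Hence there are a norm $|\cdot|_*$ and $\beta<1$ such that
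\begin{equation}\label{eq:contraction}
|\Phi(\xib)-\xib^*|_*\le\beta\,|\xib-\xib^*|_*\quad\text{near }\xib^*.
\end{equation}
By Step 1, $P_1=1+O(\delta)$ and $\xib_1=\xib^*+O(\delta)$.

\smallskip\noindent\emph{Step 3: a reference orbit.}
Idealized iterations from $\hat\z^1$ produce
$$\hat\z^{k+1}=\hat\z^k+\frac45\left(\frac35\right)^{k-1}\left[\frac{\e_a-\e_1}{27}+\frac{\e_3-\e_b}{54}\right].$$
The second point and the limit of this sequence are
$$\hat\z^2=\tfrac1{135}(26,13,2,-26,-15,0),\qquad\hat\z^\infty=\tfrac1{216}(32,25,8,-41,-24,0).$$
Since $\hat\z^{k+2}-\hat\z^\infty=\frac9{25}(\hat\z^k-\hat\z^\infty)$, every $\hat\z^k$ is a convex combination of $\hat\z^1$, $\hat\z^2$ and $\hat\z^\infty$. So both rooms of the indices $1,2,4,5$, and the upper room of index $3$, are always at least $13/135>2/27$. For $\hat\vb^k:=\y-\hat H\hat\z^k$ we have
\begin{equation}\label{eq:ref}
\hat v^k_1=1,\qquad1\le\hat v^k_2,\hat v^k_3,\hat v^k_4\le2,\qquad\hat v^k_5\le\tfrac{26}{45},\qquad\hat v^k_6=3,
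\end{equation}
because $\hat v_5$ equals $-\frac89$, $\frac{26}{45}$ and $-\frac5{36}$ at those three points.

\smallskip\noindent\emph{Step 4: the actual run.}
Call iteration $k\ge1$ \emph{regular} if its pairs are $(6,5)$, $(a,1)$ and $(3,b)$, the first has $t_1=r_k$, the other two are not clipped, and
\begin{equation}\label{eq:regular}
|\xib_{k+1}-\xib^*|_*\le\delta^{1/2},\qquad|\alpha^k-\tfrac45|\le\delta^{1/3},\qquad|P_{k+1}/P_k-\tfrac35|\le\delta^{1/3}.
\end{equation}
We show by induction that all iterations are regular when $\delta$ is small. Suppose that iterations $1,\dots,k-1$ are regular. For $1\le j<k$ we have $r_{j+1}=(1-\alpha^j)r_j\in[r_j/6,r_j/4]$ and $P_{j+1}\in[P_j/2,P_j]$. With \eqref{eq:first} this gives
\begin{equation}\label{eq:negligible}
0<r_k=O(\delta P_k^2),\qquad H_{66}r_k\le7,\qquad\sum_{j\le k}r_j=O(\delta).
\end{equation}
Comparing geometric series, $\sum_{j\le k}|P_j-(3/5)^{j-1}|=O(\delta^{1/3})$. Adding up the displacements of the previous iterations then gives $\z^k=\hat\z^k+O(\delta^{1/3})$. Hence
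$$v^k_i=\hat v^k_i+O(\delta^{1/3})\quad(i\le5),\qquad v_6^k=3+H_{66}r_k+O(\delta^{1/3}).$$
Since $|\xib_k-\xib^*|_*\le\delta^{1/2}$, we also have $\theta_k>0$, $\omega_k>0$ and $\theta_k+\omega_k<1$. Together with \eqref{eq:ref} this yields
$$v_6^k>v_a^k>v_3^k>v_b^k>v_1^k>v_5^k .$$
The rooms listed in Step 3 exceed $2/27$ at $\z^k$, and $r_k>0$. So the pairs are $(6,5)$, $(a,1)$ and $(3,b)$. The last two have $\Delta_h/D_{i_hj_h}\le1/27+O(\delta)$ and are not clipped. For the first,
$$\Delta_1\ge H_{66}r_k+2>D_{56}r_k,$$
so $t_1=r_k$ and $\bar\alpha^k=1$.

By \eqref{eq:negligible}, $\Delta_1$ and $D_{56}r_k$ are $O(1)$. The first pair therefore contributes $O(r_k)=O(\delta P_k^2)$ to both $(\vb^k)\trt\db^k$ and $(\db^k)\trt H\db^k$, cross terms included. So these two quantities agree with \eqref{eq:ideal} up to $O(\delta P_k^2)$. In the same way, the first four components of $H\db^k$ agree with those of $\hat H\hat\db$ up to $O(\delta P_k)$. As $A(\theta_k)$ is close to $\frac45<\bar\alpha^k$, we conclude that
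$$\alpha^k=A(\theta_k)+O(\delta),\qquad P_{k+1}/P_k=R(\xib_k)+O(\delta),\qquad\xib_{k+1}=\Phi(\xib_k)+O(\delta).$$
By \eqref{eq:contraction}, $|\xib_{k+1}-\xib^*|_*\le\beta\delta^{1/2}+O(\delta)\le\delta^{1/2}$. The other two differences in \eqref{eq:regular} are $O(\delta^{1/2})$. So iteration $k$ is regular.

\smallskip\noindent\emph{Step 5: conclusion.}
We have $\Delta_1\ge2$ at every iteration, so the run never stops. Its limit is $\hat\z^\infty+O(\delta^{1/3})$. There the indices $1$ and $5$ are free and $v_1-v_5=\frac{41}{36}+O(\delta^{1/3})>1$. This proves (i). A tolerance $0<\epsilon\le r_1$ does not change the run as long as $r_k\ge\epsilon$, and $r_k\ge6^{1-k}r_1$. This proves (ii).
\end{proof}

The same behavior occurs with the Gaussian kernel.
\begin{corollary}\label{co:gauss}
Let $m\ge5$, $\gamma>0$ and $\y=(1,1,1,-1,-1,-1)$. There are $C>0$ and a nonempty open set of inputs in $(\R^m)^6$ on which, with the Gaussian kernel, $q\ge3$, $\epsilon=0$ and $\eta\le2$, the standard run converges to a nonoptimal point. For almost every member of this set and each fixed $\eta\in(0,1/2]$, we have $N_q(\epsilon,\eta)=\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.
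\end{corollary}
\begin{proof}
Replacing $(K,C,\epsilon)$ by $(\tau K+\ab\e\trt+\e\ab\trt,\ C/\tau,\ \epsilon/\tau)$ with $\tau>0$ divides all iterates by $\tau$ and leaves the score differences unchanged. So, up to this scaling, statements (i) and (ii) of Theorem \ref{th:three} hold with $C=1/\tau$ on the open set
$${\cal O}'=\{\tau K+\ab\e\trt+\e\ab\trt:\ K\in{\cal O}_\delta,\ \ab\in\R^6\}.$$
Fix $K\in{\cal O}_\delta$. The matrix with entries $1-\tau D_{ij}/2$ belongs to ${\cal O}'$. Put $D^\tau_{ij}=-\frac2\tau\ln(1-\tau D_{ij}/2)$, which tends to $D_{ij}$ as $\tau\to0$. The matrix $D$ is negative definite on $\{\e\trt\db=0\}$, hence so is $D^\tau$ for small $\tau$. A symmetric $6\times6$ matrix with zero diagonal and this property is the matrix of squared distances of six points in $\R^5$ \cite{schoenberg}. Multiplying these points by $\sqrt{\tau/(2\gamma)}$ gives inputs whose Gaussian kernel matrix is $(1-\tau D_{ij}/2)$. By continuity, all nearby inputs have their kernel matrix in ${\cal O}'$. The matching upper bound on $N_q$ follows from Proposition \ref{pr:generic} and Theorem \ref{th:generic}.
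\end{proof}

\section{Practical Choice of the Tolerance}\label{sec:practice}
In both jamming examples every iteration contains the MVP, so it is a descent iteration in the sense of \cite{mps}. For $k\ge1$ the stepsize is at most one and satisfies the Armijo condition, by \eqref{eq:decrease}. The step along the MVP does tend to zero. Thus the conclusion of \cite[Theorem 1]{mps} cannot be strengthened to optimality of the limit.

Nor can the tolerance be regarded as eventually inactive. Proposition 2 of \cite{mps} states that, along a convergent feasible sequence, $\Iup$ eventually equals $I^0_{up}$ when $\epsilon$ is small. This does not hold as stated. In Theorem \ref{th:three}(i), index $6$ belongs to $I^0_{up}(\z^k)$ for all $k\ge1$, but for every $\epsilon>0$ it eventually leaves $\Iup(\z^k)$. The finite termination result of \cite{mps} for $\epsilon>0$ is not affected.

Theorem \ref{th:generic} shows that a very small $\epsilon$ typically costs only a term of order $\log(1/\epsilon)$. Its constants come from compactness, and Theorem \ref{th:two}(ii) shows that conditioning alone cannot control the cost. For a guarantee on all data it is better to tie $\epsilon$ to the accuracy $\eta$ than to the machine precision. With $\epsilon=C\eta/G$, Proposition \ref{pr:accuracy} gives the same final bound $f-f^*\le nC\eta$ as with $\epsilon=0$, and Theorem \ref{th:all} gives
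$$N_q\le\frac{2q\,\Omega\max\{L,\,G/C\}}{\eta^2}.$$
Any upper bound on $G$ may be used in its place. If $\epsilon$ and $\eta$ are halved each time the stopping test is met, as in the classical device of \cite{zoutendijk}, the same two results show that the iterates converge to $\z^*$ for every $q$. These last guarantees use only that the pairs are disjoint, violating and include the MVP. They therefore also cover the cache-based variant PARSMO-2 of \cite{mps}, which Theorem \ref{th:generic} does not address.

\end{document}
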